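\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tmax}{t_{\mathrm{max}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Vup}{V_{\uparrow}}
\newcommand{\Veq}{V_{\mathrm{eq}}}
\allowdisplaybreaks

\begin{document}
\title{How Much Noise Can Receptor Competition Remove?\\ Noise Floors for a Large Saturating Receiver\\ after a Single Release}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In synaptic molecular communication, $N$ neurotransmitters bind reversibly to $C$ receptors. Competition can make the number of bound receptors less variable than binomial models predict, and a hypergeometric model has been proposed to describe this effect. We ask how far the effect can go. We consider a single release into a one-dimensional cleft with homogenized receptors, enzymatic degradation, and constant rates, and we let $C\to\infty$ with $N/C$ fixed. The cleft is divided into any number of compartments, and all bounds are uniform in that number. We prove two lower bounds on the variance that depend only on $N$, $C$, and the mean signal. The first holds up to the peak of the mean signal and is sharp for every $N/C$. It strictly exceeds the hypergeometric variance, so that this model underestimates the noise at the peak for every choice of rates. The second holds at all times. For $N\ge C$ and mean occupancy $b$, it states that the variance is asymptotically at least $Cb(1-b)\Phi(b)$, where $\Phi(b)=(1-b^2+2b\ln b)/(1-b)^3$, and it is sharp for every $b$. For every $N/C$, competition removes at most two thirds of the smaller of the two binomial variances, and no smaller constant is valid for all $N/C$.
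\end{abstract}

\section{Introduction}
In a chemical synapse, neurotransmitters (NTs) diffuse across a narrow cleft, bind to postsynaptic receptors, and are eventually cleared. The synapse is a natural example of molecular communication (MC), and its received signal is the number $I(t)$ of bound receptors. The variance of $I(t)$ limits how reliably a release can be detected or measured.

Write $i$ for the mean of $I(t)$. Independent NTs would give the variance $i(1-i/N)$, and independent receptors would give $i(1-i/C)$. Lotter, Sch\"afer, Zeitler, and Schober \cite{lotter21} pointed out that competition invalidates both assumptions. They described the mean signal by a diffusion equation with a saturation boundary condition. From a steady-state approximation, they obtained a hypergeometric law for $I(t)$ with variance
\begin{equation}\label{eq:hyp}
\Var_H=i\,\frac{(1-i/N)(1-i/C)}{1-i/(NC)}.
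\end{equation}
Formula \eqref{eq:hyp} contains neither the rate constants nor the sampling time. The true variance depends on both, which suggests the following question: \emph{given only $N$, $C$, and $i$, how small can the variance be?}

Later work has focused on computing the statistics for given parameters. In \cite{lotter21b,lotter22}, a master equation with a time-dependent effective binding rate is solved numerically, and parameters are found for which the hypergeometric model is inaccurate. Analytical results are available for binding equilibrium, e.g., \cite{equil}, and for the irreversible well-mixed reaction \cite{mcquarrie64}. Binding sites are also known to reduce stationary noise in gene expression \cite{soltani14}. General lower bounds on biochemical noise have been derived for sensing a constant concentration \cite{bialek05} and for stationary reaction networks \cite{hilfinger16,yan19}. A synaptic pulse is not stationary, however, and we will see that it can be quieter than binding equilibrium. We know of no earlier lower bound for the pulse that is independent of the rates.

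We derive such bounds for the channel of \cite{lotter21}, with a single release and constant rates, in the large-system limit. Up to the peak, the least possible variance is that of the irreversible well-mixed reaction, and it exceeds \eqref{eq:hyp}. After the peak, the variance can be smaller. For $N\ge C$, we find its exact infimum at every occupancy. For $N<C$, we give a bound that we do not claim to be sharp. In both cases, the limiting variance exceeds one third of the smaller binomial variance.

The decay phase is the difficult part. There, the noise depends on how likely an NT is to rebind in the future, while the mean depends on how many NTs return from earlier unbinding. Our main tool compares both quantities with one eigenvalue problem for the cleft.

Section~\ref{sec:model} introduces the stochastic model, and Section~\ref{sec:det} studies its mean-field limit. The noise floors are stated in Section~\ref{sec:stat} and evaluated in Section~\ref{sec:num}. Section~\ref{sec:concl} lists open questions. The longer proofs are in the appendices.

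\section{Background and System Model}\label{sec:model}
\subsection{Assumptions}
We use the following assumptions, which correspond to the single-release setting of \cite{lotter21}.
\begin{enumerate}[{A}1)]
\item The cleft is the interval $[0,a]$, and NTs diffuse in it with coefficient $D>0$. At time $0$, $N$ NTs are released at the reflecting end $x=0$ of an empty synapse.
\item The $C$ receptors at $x=a$ are homogenized. When $I$ of them are bound, the adsorption coefficient is $\kappa_a(1-I/C)$, with $\kappa_a>0$. Each bound NT unbinds at rate $\mu>0$.
\item Each solute NT is degraded at rate $\gamma\ge0$. Bound NTs are not degraded.
\item All parameters are constant in time.
\end{enumerate}
In \cite{lotter21}, $C$, $\mu$, and $\gamma$ are written $C^*$, $\kappa_d$, and $\kappa_eC_E$.

\subsection{System Model}
Divide the cleft into $L\ge1$ equal compartments, and put $d=DL^2/a^2$ and $k=\kappa_aL/a$. Let $n_j$ be the number of solute NTs in compartment $j$. Then $(n_1,\dots,n_L,I)$ is the Markov chain that starts from $(N,0,\dots,0)$ and moves as follows:
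\begin{itemize}
\item each solute NT jumps to each adjacent compartment at rate $d$ and is degraded at rate $\gamma$;
\item each NT in compartment $L$ binds at rate $k(1-I/C)$;
\item each bound NT returns to compartment $L$ at rate $\mu$.
\end{itemize}
This is the usual lattice description of diffusion with a reactive boundary \cite{erban07}. The case $L=1$ is well mixed, and $L\to\infty$ is the continuum limit.

We write $i(t)=\mathbb{E}I(t)$ and $\nu=N/C$. The \emph{large-system limit} is $C\to\infty$ with $\nu$, $a$, $D$, $\kappa_a$, $\mu$, $\gamma$, and $t$ fixed. Physically, the membrane grows at constant receptor density.

\section{Deterministic Signal Model}\label{sec:det}
\subsection{Expected Received Signal}
Let $A$ be the symmetric matrix given by $(Af)_j=d(f_{j-1}-2f_j+f_{j+1})-\gamma f_j$, with $f_0=f_1$ and $f_{L+1}=f_L$. Let $e_j$ be the $j$th unit vector. The mean-field equations for $c\approx n/C$ and $b\approx I/C$ are
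\begin{equation}\label{eq:mf}
\dot c=Ac-Je_L,\qquad \dot b=J:=kc_L(1-b)-\mu b,\qquad c(0)=\nu e_1,\quad b(0)=0.
\end{equation}
They are the finite-volume form of the boundary-value problem in \cite{lotter21}. Throughout, we abbreviate
\[
h=1-b,\qquad g=\nu-b,\qquad \bar\nu=\min\{1,\nu\}.
\]
At positive times, $c_j>0$, $0<b<\bar\nu$, and $\sum_jc_j\le g$.

Put $\Gamma=-J/c_L$, so that $\dot c=(A+\Gamma e_Le_L^{\mathsf T})c$. For real $x$, let $\Lambda(x)$ be the smallest eigenvalue of $-A-xe_Le_L^{\mathsf T}$. By the Perron--Frobenius theorem, it is simple and has a positive unit eigenvector $\varphi$. Thus, $\Lambda$ is smooth, $\Lambda'=-\varphi_L^2<0$, and $\Lambda(0)=\gamma$. As a minimum of affine functions, $\Lambda$ is concave.

\begin{lemma}\label{lem:peak}
The function $\Gamma$ is strictly increasing in time, and $\dot c_L/c_L\ge-\Lambda(\Gamma)$. In particular, there is a peak time $\tmax\in(0,\infty]$ such that $J>0$ on $(0,\tmax)$ and $J<0$ on $(\tmax,\infty)$.
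\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:peak}.
\end{IEEEproof}

\subsection{Sensitivity of the Received Signal}
Fix a sampling time $t$. For $0\le s\le t$, let $u_j(s)$ and $v(s)$ be the derivatives of $b(t)$ with respect to $c_j(s)$ and $b(s)$. With $\delta=v-u_L$, they solve the adjoint equations
\begin{equation}\label{eq:adj}
-\dot u=Au+kh\delta e_L,\qquad \dot v=(kc_L+\mu)\delta,\qquad u(t)=0,\quad v(t)=1.
\end{equation}
In reversed time, the variables $u_1,u_2-u_1,\dots,u_L-u_{L-1},\delta$ solve a linear system with nonnegative off-diagonal coefficients and nonnegative initial values. Hence,
\begin{equation}\label{eq:order}
0\le u_1\le\dots\le u_L\le v\le1.
\end{equation}
For $m=\sum_jc_ju_j+bv$, equations \eqref{eq:mf} and \eqref{eq:adj} give
\begin{equation}\label{eq:m}
\dot m=kc_Lb\,\delta,\qquad m(0)=\nu u_1(0),\qquad m(t)=b(t).
\end{equation}

After the peak, define
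\begin{equation}\label{eq:X}
X=\frac{\mu b}{-J}=1+\frac{kh}{\Gamma}>1.
\end{equation}
Thus, $1/X$ is the fraction of the unbinding flux that is not offset by binding, and it is determined by the past. The ratio $\delta/v$ is the fraction of its influence on $b(t)$ that an NT loses by unbinding, and it is determined by the future. The next lemma links the two.

\begin{lemma}\label{lem:rebind}
For $\tmax<s<t$, we have $v\le(X+b/2)\,\delta$.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:rebind}.
\end{IEEEproof}

\section{Statistical Signal Model}\label{sec:stat}
\subsection{Variance in the Large-System Limit}
Define
\begin{equation}\label{eq:sigma}
\sigma^2(t)=b(t)-\frac{m(0)^2}{\nu}-2\int_0^tv\dot m\,\dd s.
\end{equation}
Differentiating $\sum_jc_ju_j^2+bv^2$ gives the equivalent form
\[
\sigma^2(t)=\int_0^t\Big[d\sum_{j<L}(c_j+c_{j+1})(u_{j+1}-u_j)^2+\gamma\sum_jc_ju_j^2+(kc_Lh+\mu b)\delta^2\Big]\dd s.
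\]
This is the variance of the linear noise approximation, written in terms of the adjoint solution. For fixed $L$, the approximation is classical \cite{kurtz71}. We show that its error is uniform in $L$.

\begin{lemma}\label{lem:lna}
There is a constant $K=K(\nu,a,D,\kappa_a,\mu,\gamma,t)$, independent of $L$ and $C$, such that
\[
|i(t)-Cb(t)|\le KC^{2/5},\qquad |\Var\,I(t)-C\sigma^2(t)|\le KC^{9/10}.
\]
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:lna}.
\end{IEEEproof}

\subsection{A Criterion for Noise Floors}
Let $V\ge0$ be continuously differentiable on $[0,\bar\nu)$, with $V(0)=0$. Define two functions of $b$ by
\[
S=1-V\Big(\frac1b+\frac1g+\frac1h\Big),\qquad P=1-V'-\frac{2V}{g}.
\]
The following criterion contains no rate constants.

\begin{lemma}\label{lem:crit}
Suppose that, on $(0,\bar\nu)$,
\begin{equation}\label{eq:rise}
S\ge0,\qquad P\ge2V/h.
\end{equation}
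Then $\sigma^2(t)\ge V(b(t))$ for $t\le\tmax$. If, in addition,
\begin{equation}\label{eq:fall}
2S\ge P,\qquad 2S+2V/h\ge(1+b/2)P,
\end{equation}
then $\sigma^2(t)\ge V(b(t))$ for all $t$.
\end{lemma}
\begin{IEEEproof}
Put $\omega=\nu v-m=gv-\sum_jc_ju_j$. By \eqref{eq:order} and $\sum_jc_j\le g$,
\begin{equation}\label{eq:omega}
0\le g\delta\le\omega\le gv.
\end{equation}
Let $\Theta(b)=(g-V)/g^2$, so that $g^2\Theta'=P$, and set
\[
U(s)=\Big(\Theta(b)-\frac1\nu\Big)\omega^2-\frac2\nu\int_0^s\omega\dot m\,\dd r.
\]
Then $U(0)=0$. By \eqref{eq:m} and \eqref{eq:sigma}, at time $t$ we have $\sigma^2=bg/\nu-(2/\nu)\int_0^t\omega\dot m\,\dd r$ and $\omega=g$. Therefore, $U(t)=\sigma^2(t)-V(b(t))$, and it suffices to show $\dot U\ge0$.

Since $\dot\omega+\dot m=\nu\dot v$, we have $\dot U=\Theta'J\omega^2+2\omega(\Theta\dot\omega-\dot v)$. Inserting $\dot\omega=(gkc_L+\nu\mu)\delta$ and $kc_L=(J+\mu b)/h$ yields
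\begin{equation}\label{eq:Udot}
g^2\dot U=\omega\Big[PJ\omega+2g\delta\Big(\mu bS-\frac{JV}{h}\Big)\Big].
\end{equation}
Note that $P\ge0$ by \eqref{eq:rise}. Before the peak, $J\ge0$, and by \eqref{eq:omega} the bracket in \eqref{eq:Udot} is at least
\[
g\delta\,\big[J(P-2V/h)+2\mu bS\big]\ge0.
\]
After the peak, $J=-\mu b/X$, and \eqref{eq:omega} and Lemma~\ref{lem:rebind} give $\omega\le g(X+b/2)\delta$. The bracket is then at least
\[
\frac{\mu bg\delta}{X}\Big[X(2S-P)+\frac{2V}{h}-\frac{bP}{2}\Big],
\]
which is nonnegative by \eqref{eq:fall} and $X>1$.
\end{IEEEproof}

\subsection{The Noise Floors}
For $0<b<\bar\nu$, define
\begin{align}
\Vup(b)&=g^2h^2\int_0^b\frac{\dd x}{(\nu-x)^2(1-x)^2},\qquad V_*(b)=b\Big(1-\frac{b}{\bar\nu}\Big)\Phi(b),\label{eq:floors}\\
\Phi(b)&=\frac{1-b^2+2b\ln b}{(1-b)^3}=\sum_{n\ge0}\frac{2h^n}{(n+2)(n+3)}.\label{eq:Phi}
\end{align}
The series shows that $\Phi$ decreases strictly from $\Phi(0)=1$ to $\Phi(1)=1/3$.

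\begin{theorem}\label{thm:floor}
Assume A1--A4. For every $L\ge1$ and $\nu>0$,
\begin{enumerate}[(i)]
\item $\sigma^2(t)\ge\Vup(b(t))$ for $0<t\le\tmax$;
\item $\sigma^2(t)\ge V_*(b(t))$ for all $t>0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:floor} verifies the conditions of Lemma~\ref{lem:crit}.
\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
Bound (i) is sharp for every $\nu>0$, and bound (ii) is sharp for every $\nu\ge1$. More precisely, let $V$ denote the respective floor, and let $a>0$, $b_0\in(0,\bar\nu)$, and $\epsilon_0>0$. Then there are $D,\kappa_a,\mu,\gamma$, and $t$ such that, for all $L$,
\[
|b(t)-b_0|<\epsilon_0,\qquad|\sigma^2(t)-V(b_0)|<\epsilon_0,
\]
with $t<\tmax$ in case (i).
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{remark}
The function $\Vup$ is the large-system variance of the classical irreversible well-mixed reaction, cf.~\cite{mcquarrie64}. For $\nu=1$, it equals $bh(1-b+b^2/3)$, which displays the familiar factor $1/3$ as $b\to1$. What Theorem~\ref{thm:floor}(i) adds is that no combination of diffusion, unbinding, and degradation does better before the peak.
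\end{remark}

\begin{remark}
For $\nu\ge1$, the floor $V_*$ is approached by fast, high-affinity receptors that first saturate and then empty slowly. The solute concentration, and with it the loss rate, is then proportional to $b/(1-b)$. A realization with too many bound NTs therefore loses them disproportionately fast.
\end{remark}

\begin{corollary}\label{cor:third}
Under A1--A4, with a constant $K$ as in Lemma~\ref{lem:lna} and $i=i(t)$,
\begin{equation}\label{eq:finite}
\Var\,I(t)\ge\Phi\Big(\frac iC\Big)\min\Big\{i\Big(1-\frac iN\Big),\,i\Big(1-\frac iC\Big)\Big\}-KC^{9/10}.
\end{equation}
The factor $\Phi(i/C)$ may be replaced by $1/3$. For $N\ge C$, it cannot be replaced by any larger constant.
\end{corollary}
\begin{IEEEproof}
The first term on the right is $CV_*(i/C)$, and $V_*$ is Lipschitz on $[0,\bar\nu]$. Apply Lemma~\ref{lem:lna} and Theorem~\ref{thm:floor}(ii). For optimality, let $b_0\to1$ in Theorem~\ref{thm:sharp}.
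\end{IEEEproof}

\begin{remark}
The variable $I(t)$ takes values in $\{0,\dots,C\}$, and $K$ does not depend on $L$. Hence, \eqref{eq:finite} also holds for every limit in distribution of $I(t)$ as $L\to\infty$.
\end{remark}

\subsection{Comparison with the Hypergeometric Model}
By Lemma~\ref{lem:lna}, $\Var_H/C$ tends to $V_H(b)=bgh/\nu$. We also use $\Veq(b)=(1/b+1/g+1/h)^{-1}$, the standard large-system variance of binding equilibrium without degradation. Define the operator
\[
\mathcal DV=V'+2V\Big(\frac1g+\frac1h\Big)=g^2h^2\Big(\frac{V}{g^2h^2}\Big)'.
\]
Direct differentiation gives
\[
\mathcal DV_H=1-\frac{b^2}{\nu},\qquad\mathcal D\Vup=1,\qquad\mathcal D\Veq=1+\frac{2\Veq^2}{gh}.
\]
All three functions vanish at $0$. Consequently,
\begin{equation}\label{eq:chain}
V_H<\Vup<\Veq\qquad\text{on }(0,\bar\nu).
\end{equation}

\begin{corollary}\label{cor:hyp}
Under A1--A4, the large-system limit of $\Var\,I(t)/\Var_H$ exceeds $1$ for $0<t\le\tmax$ and exceeds $1/3$ for all $t>0$. Neither constant can be increased.
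\end{corollary}
\begin{IEEEproof}
Use Theorem~\ref{thm:floor}, \eqref{eq:chain}, and $V_*/V_H=\Phi(b)/(1-b/\max\{1,\nu\})$. For optimality, apply Theorem~\ref{thm:sharp} with $b_0\to0$ in the first case, and with $b_0\to1$ and $\nu\to\infty$ in the second.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the closed forms \eqref{eq:floors}; no simulation is involved. The value $\nu=5$ is close to the default ratio $1000/203$ in \cite{lotter21}. For this ratio and $b\le1/2$, the floor $\Vup$ lies within $3\%$ of the hypergeometric variance, so Corollary~\ref{cor:hyp} does not preclude good fits such as those reported there. For $N=C$, however, $\Vup/V_H=1+b^2/(3h)$ is unbounded. At a peak occupancy of $90\%$, the limiting variance is at least $3.7$ times the hypergeometric value, whatever the rates.

\begin{table}[ht]
\centering
\caption{Least possible ratio of the limiting variance to the hypergeometric variance.}\label{tab}
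\begin{tabular}{|l|c|c|c|c|}\hline
Mean occupancy $b$&$0.25$&$0.5$&$0.75$&$0.9$\\\hline
$\nu=1$, up to the peak&$1.028$&$1.167$&$1.750$&$3.700$\\
$\nu=1$, any time&$0.772$&$0.910$&$1.530$&$3.511$\\\hline
$\nu=5$, up to the peak&$1.005$&$1.024$&$1.073$&$1.138$\\
$\nu=5$, any time&$0.610$&$0.505$&$0.450$&$0.428$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
For a large homogenized receiver with constant rates and a single release, the quantities $N$, $C$, and $i$ impose an explicit floor on the noise. The hypergeometric model lies below this floor up to the peak. Afterwards, it can overestimate the variance, but by less than a factor of three. Two questions remain open. One is the exact floor after the peak when $N<C$. The other is whether a similar floor holds under repeated releases, where Lemma~\ref{lem:peak} is no longer available.

\appendices
\section{Proof of Lemma~\ref{lem:peak}}\label{app:peak}
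Put $\rho_j=\dot c_j/c_j$. We have $\Gamma+kh=\mu b/c_L>0$ and $J=-\mu b\Gamma/(\Gamma+kh)$. Logarithmic differentiation of the first identity gives
\begin{equation}\label{eq:wL}
w_L:=\frac{\dot\Gamma}{\Gamma+kh}=\frac{kJ}{\Gamma+kh}+\frac Jb-\rho_L=-\lambda(\Gamma,b)-\rho_L,\qquad\lambda(\Gamma,b):=\frac{\mu\Gamma(\Gamma+k)}{(\Gamma+kh)^2}.
\end{equation}
Let $w_j=\rho_{j+1}-\rho_j$ for $j<L$. Differentiating $\rho_j=[(A+\Gamma e_Le_L^{\mathsf T})c]_j/c_j$, we obtain
\[
\dot\rho_j=a_j^+w_j-a_j^-w_{j-1}.
\]
Here, $a_j^+=dc_{j+1}/c_j$ for $j<L$, $a_L^+=\Gamma+kh$, and $a_j^-=dc_{j-1}/c_j$; the second term is absent for $j=1$. Moreover,
\[
\dot w_j=\dot\rho_{j+1}-\dot\rho_j\quad(j<L),\qquad\dot w_L=-\dot\rho_L-(\Gamma+kh)(\partial_\Gamma\lambda)w_L-J\partial_b\lambda,
\]
where
\[
-J\partial_b\lambda=\frac{2k\mu c_L\Gamma^2(\Gamma+k)}{(\Gamma+kh)^3}\ge0.
\]
Thus, $w$ solves a linear system with nonnegative off-diagonal coefficients and a nonnegative source. Such a system preserves strict positivity.

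The solution of \eqref{eq:mf} is analytic at $s=0$, where $c_j$ and $b$ vanish to orders exactly $j-1$ and $L$. Hence, $\rho_j=(j-1)/s+O(1)$ and $J/b=L/s+O(1)$. For small $s$, we also have $J>0$, and so all $w_j$ are positive, using \eqref{eq:wL} for $j=L$. They are therefore positive for all $s>0$.

It follows that $\dot\Gamma>0$ and $\rho_j\le\rho_L$. For the positive eigenvector $\varphi$ belonging to $\Lambda(\Gamma)$, we get $-\Lambda(\Gamma)\varphi^{\mathsf T}c=\varphi^{\mathsf T}\dot c\le\rho_L\varphi^{\mathsf T}c$, as required. Finally, $J=-\Gamma c_L$ changes sign at most once.

\section{Proof of Lemma~\ref{lem:rebind}}\label{app:rebind}
We work on $(\tmax,t)$, where $\Gamma>0$ and $h$ increases. Necessarily $\gamma>0$, since otherwise Lemma~\ref{lem:peak} would force $c_L$ to grow exponentially. Define $\Gamma_*(s)>0$ and $Y(s)>1$ by
\begin{equation}\label{eq:star}
\Lambda(\Gamma_*)=\frac{\mu\Gamma_*}{h(\Gamma_*+kh)}=\frac{\mu}{hY},\qquad Y=1+\frac{kh}{\Gamma_*}.
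\end{equation}
The middle expression increases in $\Gamma_*$ from $0$ and decreases in $h$, while $\Lambda$ decreases from $\gamma$ to $-\infty$. Hence, $\Gamma_*$ is unique, smooth, and increasing in $s$, and $\Lambda_*=\Lambda(\Gamma_*)$ is positive and decreasing. We prove $v\le Y\delta$ and $Y\le X+b/2$.

\emph{Step 1: $v\le Y\delta$.} Write $u_{L+1}=v$, $\pi_j=u_j/u_{j+1}$ for $1\le j\le L$, and $\pi_0=1$. For $s<t$, all $u_j$ are positive. At $s=t$, $u_j$ vanishes to order exactly $L+1-j$, so $\pi_1,\dots,\pi_L$ tend to $0$ as $s\uparrow t$. By \eqref{eq:adj}, $-\dot u_j/u_j=\chi_j(\pi)$, where
\begin{align*}
\chi_j&=d(1/\pi_j-1)+d(\pi_{j-1}-1)-\gamma\qquad(j<L),\\
\chi_L&=kh(1/\pi_L-1)+d(\pi_{L-1}-1)-\gamma,\\
\chi_{L+1}&=-(kc_L+\mu)(1-\pi_L).
\end{align*}
Thus,
\begin{equation}\label{eq:ric}
-\frac{\dd}{\dd s}\ln\pi_j=\chi_j(\pi)-\chi_{j+1}(\pi),\qquad1\le j\le L.
\end{equation}
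The right side is nondecreasing in each $\pi_l$ with $l\ne j$. The comparison principle for quasimonotone systems \cite{walter70} therefore applies in reversed time: a supersolution that starts above $\pi$ stays above it.

Let $\varphi$ be the positive eigenvector belonging to $\Lambda_*$. Set $\alpha_0=1$, $\alpha_j=\varphi_j/\varphi_{j+1}$ for $1\le j<L$, and $\alpha_L=kh/(\Gamma_*+kh)=1-1/Y$. Then $\chi_j(\alpha)=-\Lambda_*$ for all $j\le L$.

For $j<L$, this identity reads $1/\alpha_j=2+(\gamma-\Lambda_*)/d-\alpha_{j-1}$. By induction, $\alpha_j$ decreases in $s$, so that
\[
-\frac{\dd}{\dd s}\ln\alpha_j\ge0=\chi_j(\alpha)-\chi_{j+1}(\alpha).
\]
For $j=L$, we have
\[
-\frac{\dd}{\dd s}\ln\alpha_L=\frac{J}{hY}+\frac{\dot\Gamma_*}{\Gamma_*+kh}\ge\frac{J}{hY}=-\frac{\mu}{hY}+\frac{kc_L+\mu}{Y}=\chi_L(\alpha)-\chi_{L+1}(\alpha).
\]
Hence, $\alpha$ is a supersolution of \eqref{eq:ric}, and it exceeds $\pi$ near $t$. We conclude that $\pi_L\le1-1/Y$, that is, $v\le Y\delta$.

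\emph{Step 2: $Y\le X+b/2$.} Write $\partial=(h/\mu)\,\dd/\dd s$ and $Z=Y-X$. By \eqref{eq:X}, $\partial h=-\partial b=bh/X$. Let
\[
\eta=-\Gamma_*\Lambda'(\Gamma_*)/\Lambda_*>0.
\]
Since $\Lambda$ is concave and decreasing, $\eta$ increases in $s$. Differentiating $\Lambda(kh/(Y-1))=\mu/(hY)$ gives
\begin{equation}\label{eq:dY}
\partial Y=\frac bX\,\frac{(\eta-1)Y(Y-1)}{\eta Y+Y-1}.
\end{equation}
Differentiating $1-1/X=khc_L/(\mu b)$ and using Lemma~\ref{lem:peak} gives
\[
\partial X=(X-1)\Big(1+\frac{Xh}{\mu}\,\frac{\dot c_L}{c_L}\Big)\ge(X-1)\Big(1-\frac{Xh}{\mu}\Lambda(\Gamma)\Big).
\]
As $\Gamma/\Gamma_*-1=Z/(X-1)$, concavity yields $\Lambda(\Gamma)\le\Lambda_*[1-\eta Z/(X-1)]$. With \eqref{eq:star}, we obtain
\begin{equation}\label{eq:dX}
\partial X\ge Z\,\frac{X-1+\eta X}{Y}.
\end{equation}

As $s\downarrow\tmax$, $X\to\infty$ while $Y$ stays bounded. Thus, $Z$ is initially negative. By \eqref{eq:dY} and \eqref{eq:dX}, it remains negative as long as $\eta\le1$.

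Suppose that there is a first time at which $Z$ equals $z:=b/2$. At that time, $\eta>1$ and $\partial(Z-z)\ge0$. Using $\partial z=-zh/X$, $h=1-2z$, and $X=Y-z$, we find $(X/z)\,\partial(Z-z)\le T_1-T_2$, where
\begin{align*}
T_1&=\frac{2(\eta-1)Y(Y-1)}{\eta Y+Y-1},\\
T_2&=\frac{X(X-1+\eta X)}{Y}-h=(\eta-1)\frac{X^2}{Y}+2(X-1)+\frac{z(1+2z)}{Y}.
\end{align*}
Now, $T_1=x_1x_2/(x_1+x_2)$ with $x_1=2(Y-1)$ and $x_2=2(\eta-1)Y(Y-1)/(2Y-1)\le(\eta-1)Y$. Therefore,
\[
T_1\le\frac{x_1+x_2}{4}\le(\eta-1)\frac Y4+\frac{X-1+z}{2}.
\]
Since $X>1$ and $z<1/2$, we have $X>2Y/3$, and so $X^2/Y>Y/4$. Furthermore,
\[
2(X-1)+\frac zY>\frac{X-1+z}{2}.
\]
Indeed, $z/Y\ge z/2$ if $Y\le2$, and $X-1>1/2>z$ if $Y>2$. Hence, $T_2>T_1$, which contradicts $\partial(Z-z)\ge0$. Thus, $Z<b/2$ throughout.

\section{Proof of Lemma~\ref{lem:lna}}\label{app:lna}
Constants $K$ may change from line to line, but do not depend on $L$ or $C$. All times lie in $[0,t]$. We write $f^*(s)=\sup_{r\le s}|f(r)|$, $f^*=f^*(t)$, and $\|\cdot\|_p$ for the norm in $L^p(\mathbb P)$. We use the following form of the Burkholder--Rosenthal inequality \cite{llp80}. If $M$ is a martingale starting at $0$, with jumps bounded by $\beta$ and predictable quadratic variation $\langle M\rangle$, then
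\begin{equation}\label{eq:BR}
\|M^*\|_p\le K_p\big(\|\langle M\rangle_t^{1/2}\|_p+\beta\big),\qquad p\ge2.
\end{equation}

\emph{Step 1: Kernel bounds.} Put $q(s)=k\exp(As)e_L$ and $Q(s)=\int_0^sq$, with $Q(s)=0$ for $s<0$. For $0\le l<L$, the vector with entries $\cos(\pi l(j-\frac12)/L)$ is an eigenvector of $-A$ with eigenvalue $\gamma+4d\sin^2(\pi l/2L)\ge\gamma+4Dl^2/a^2$. Expansion in this basis shows that $q_L$ is nonincreasing and that
\begin{equation}\label{eq:kernel}
0\le q_j(s)\le Ks^{-1/2},\qquad\sqrt d\,|q_{j+1}(s)-q_j(s)|\le K/s.
\end{equation}
Summing the first $j<L$ rows of $\dot q=Aq$ and integrating gives $d(Q_{j+1}-Q_j)=\sum_{l\le j}(q_l+\gamma Q_l)\in[0,k]$. Hence,
\begin{equation}\label{eq:Q}
\sqrt d\,|Q_{j+1}-Q_j|\le\kappa_a/\sqrt D.
\end{equation}
Variation of constants in \eqref{eq:mf} and \eqref{eq:adj} gives
\begin{equation}\label{eq:volt}
kc_L(s)=\nu q_1(s)-\int_0^sq_L(s-r)J(r)\,\dd r,\qquad u_L(s)=\int_s^tq_L(r-s)h(r)\delta(r)\,\dd r.
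\end{equation}
Since $J\ge-\mu$, the functions $kc_L$, $|\dot b|$, and $|\dot v|$ are at most $Ks^{-1/2}$. Together with \eqref{eq:volt} and the monotonicity of $q_L$, this gives $|\delta(s)-\delta(r)|\le K|s-r|^{1/2}$.

\emph{Step 2: Size of the fluctuations.} Define
\[
\varepsilon=\frac IC-b,\qquad B(s)=\frac kC\int_0^sn_L\,\dd r,\qquad\ell(s)=B(s)-k\int_0^sc_L\,\dd r.
\]
Let $M_j$ be the compensated sum of the changes of $n_j$ due to diffusion and degradation, and let $\zeta$ be the martingale part of $I/C$. Then $\dd n=An\,\dd s-e_L\,\dd I+\dd M$, and so
\begin{align}
\ell(s)&=-\int_0^sq_L(s-r)\varepsilon(r)\,\dd r+\xi(s),\qquad\xi(s):=\frac1C\sum_j\int_0^sQ_j(s-r)\,\dd M_j(r),\label{eq:ell}\\
\dd\varepsilon&=h\,\dd\ell+\dd\zeta-\varepsilon\,(\dd B+\mu\,\dd s).\label{eq:eps}
\end{align}
For fixed $s$ and $\tau$, the increment $\xi(s+\tau)-\xi(s)$ is the terminal value of a martingale with jumps at most $K\tau^{1/2}/C$. By \eqref{eq:kernel}, \eqref{eq:Q}, and $\sum_jn_j\le N$, its predictable quadratic variation is at most
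\[
\frac KC\Big(\tau+\int_0^\infty\ln^2(1+\tau/x)\,\dd x\Big)\le\frac{K\tau}{C}.
\]
By \eqref{eq:BR} with $p=8$ and Kolmogorov's continuity criterion, the H\"older seminorm $[\xi]_{1/4}$ has $L^8$ norm at most $KC^{-1/2}$. Since $|\varepsilon|\le1$, \eqref{eq:ell} gives $B(t)\le K+\xi^*$. Also, $\dd\langle\zeta\rangle\le(\dd B+\mu\,\dd s)/C$. Using \eqref{eq:BR} again, we see that $\Omega=[\xi]_{1/4}+\zeta^*$ satisfies $\|\Omega\|_8\le KC^{-1/2}$.

The last term of \eqref{eq:eps} is a damping term, because $B$ increases. Solving this linear equation gives $\varepsilon^*(s)\le2(\int_0^\cdot h\,\dd\ell+\zeta)^*(s)$. As $h$ has total variation at most $K$, \eqref{eq:ell} implies
\[
\varepsilon^*(s)\le K\int_0^s(s-r)^{-1/2}\varepsilon^*(r)\,\dd r+K\Omega.
\]
Iterating once and applying Gronwall's inequality, we obtain $\varepsilon^*+\ell^*\le K\Omega$.

\emph{Step 3: The nonlinear remainder.} Let $R=\int_0^t\delta\varepsilon\,\dd\ell$. Split $[0,t]$ into intervals of length $\tau=t/\lceil C^{2/5}\rceil$. On each interval, \eqref{eq:ell} shows that the oscillation of $\ell$ is at most $K\tau^{1/4}\Omega$. The increment of $B$ is then at most $K(\tau^{1/2}+\tau^{1/4}\Omega)$. By \eqref{eq:BR}, the oscillation of $\zeta$ has $L^4$ norm at most $K\tau^{1/4}C^{-1/2}$. By \eqref{eq:eps} and Step~1, the same bound holds for the oscillations of $\varepsilon$ and $\delta\varepsilon$.

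The total variation of $\ell$ on an interval is at most $2k\int c_L+2\ell^*$, with the integral taken over that interval. Comparing $\delta\varepsilon$ with its value at each left endpoint therefore yields
\begin{equation}\label{eq:R}
\|R\|_2\le K\Big(\frac1{C\tau}+\frac{\tau^{1/4}}{C^{1/2}}\Big)\le KC^{-3/5}.
\end{equation}

\emph{Step 4: Mean and variance.} For $p=1,2$, put $F_p=(\sum_jn_ju_j^p+Iv^p)/C$. Then $F_p(0)=\nu u_1(0)^p$ and $F_p(t)=I(t)/C$. By \eqref{eq:adj}, the drift of $F_1$ is $\delta(kc_Lb-\varepsilon\dot\ell)$. If $W$ denotes the martingale part of $F_1$, then \eqref{eq:m} gives
\begin{equation}\label{eq:decomp}
I(t)/C=b(t)+W(t)-R.
\end{equation}
With \eqref{eq:R}, this proves the estimate of the mean.

Applying $y^2-x^2=(y-x)^2+2x(y-x)$ to each transition, we find that the drift of $F_2$ is
\[
C\,\frac{\dd\langle W\rangle}{\dd s}+2\delta\big[kc_L(b+\varepsilon)v-\varepsilon u_L\dot B\big].
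\]
Taking expectations and using Step~2 gives $|C\,\mathbb EW(t)^2-\sigma^2(t)|\le KC^{-1/2}$. Since $\sigma^2\le1$ by \eqref{eq:sigma}, the estimate of the variance follows from \eqref{eq:R}, \eqref{eq:decomp}, and the Cauchy--Schwarz inequality.

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
For $V=\Vup$, the identity $\mathcal D\Vup=1$ means $P=2V/h$, and \eqref{eq:chain} gives $S\ge0$. Lemma~\ref{lem:crit} proves (i).

For (ii), we first show that
\begin{equation}\label{eq:Phiineq}
(1+2b)\Phi(b)\le1.
\end{equation}
By \eqref{eq:Phi},
\[
(3-2h)\Phi=1+\sum_{n\ge1}\beta_nh^n,\qquad\beta_n=\frac{2n-6}{(n+1)(n+2)(n+3)}.
\]
Setting $h=1$ gives $\sum_n\beta_n=0$. As $\beta_n$ has the sign of $n-3$, we have $\beta_nh^n\le\beta_nh^3$ for every $n$. Summation proves \eqref{eq:Phiineq}.

Let $\nu\ge1$ and $V=V_*$. Then
\begin{equation}\label{eq:Vint}
V=bh\Phi=\Big(\frac bh\Big)^2\int_b^1\Big(\frac{1-x}{x}\Big)^2\dd x,\qquad V'=2\Phi-1.
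\end{equation}
Thus, $S=1-\Phi-V/g$ and $P=2S$. Conditions \eqref{eq:rise} and \eqref{eq:fall} reduce to $b\Phi\le S\le2\Phi$. Since $g\ge h$, \eqref{eq:Phiineq} gives $S\ge1-\Phi-b\Phi\ge b\Phi$. Since $\Phi\ge1/3$, we also have $S\le1-\Phi\le2\Phi$.

Now let $\nu<1$, so that $V=gb\Phi/\nu$. For fixed $b$, the quantities $\nu V$, $\nu S$, and $\nu P$ extend to affine functions of $\nu\in[b,1]$. It therefore suffices to check \eqref{eq:rise} and \eqref{eq:fall} at the two endpoints. The endpoint $\nu=1$ was treated above. At $\nu=b$, we have $V=0$ and $S=P=1-\Phi\ge0$, and all four conditions hold. Lemma~\ref{lem:crit} proves (ii).

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\emph{Reduction to $L=1$.} By the eigenfunction expansion in Appendix~\ref{app:lna}, $q_1$ and $q_L$ differ from the well-mixed kernel $(\kappa_a/a)\exp(-\gamma s)$ by at most $(\kappa_aa/2D)\sum_{l\ge1}l^{-2}$ in $L^1(0,\infty)$. Apply Gronwall's inequality to \eqref{eq:volt} and the equations for $b$ and $v$. As $D\to\infty$, it shows that $kc_L$ converges in $L^1$, and $b$, $u_L$, $v$ converge uniformly, to their values for $L=1$. This holds on bounded time intervals, uniformly in $L$. By \eqref{eq:m} and \eqref{eq:sigma}, $\sigma^2(t)$ converges as well.

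Moreover, if $b(t')>b(t)$ for some $t'>t$ when $L=1$, then the same holds for all $L$ once $D$ is large. By Lemma~\ref{lem:peak}, this implies $t<\tmax$. It thus suffices to treat $L=1$.

For $L=1$, use the variables $y=c+b$ and $b$, and put $\theta=\mu/k$. Then $\dot y=-\gamma c$ and $\dot b=k(ch-\theta b)$. We have $\sigma^2=\Sigma_{bb}$, where the covariance matrix of the linear noise approximation starts at $0$ and solves
\begin{align*}
\dot\Sigma_{yy}&=\gamma\,[c-2(\Sigma_{yy}-\Sigma_{yb})],\\
\dot\Sigma_{yb}&=-\gamma(\Sigma_{yb}-\Sigma_{bb})+k\,[h\Sigma_{yy}-(h+c+\theta)\Sigma_{yb}],\\
\dot\Sigma_{bb}&=k\,[2h\Sigma_{yb}-2(h+c+\theta)\Sigma_{bb}+ch+\theta b].
\end{align*}

\emph{Bound (i).} For $\gamma=\theta=0$, we have $c=g$ and $\Sigma_{yy}=\Sigma_{yb}=0$. The occupancy increases strictly from $0$ to $\bar\nu$. As a function of $b$, the variance satisfies $\mathcal D\Sigma_{bb}=1$ and hence equals $\Vup$. Choose $t$ with $b(t)=b_0$. By continuous dependence, every sufficiently small $\mu>0$ has the required properties.

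\emph{Bound (ii).} Let $\nu\ge1$ and $\gamma=1$. Fix $\theta>0$ and let $k\to\infty$. With $(y,\Sigma_{yy})$ frozen, the fast system for $(b,\Sigma_{yb},\Sigma_{bb})$ is triangular. Its equilibrium is exponentially stable, attracts the initial state, and is given by
\[
c=\frac{\theta b}{h},\qquad\Sigma_{yb}=p\Sigma_{yy},\qquad\Sigma_{bb}=p^2\Sigma_{yy}+pc,\qquad p=\frac{h^2}{h^2+\theta}.
\]
By Tikhonov's theorem \cite{tikhonov52}, the solution converges at each $t>0$ to that of the reduced system on this manifold, namely
\[
\dot y=-c,\qquad\dot c=-(1-p)c,\qquad\dot\Sigma_{yy}=c-2(1-p)\Sigma_{yy}.
\]
In the reduced system, $b$ decreases to $0$ from the root $b_\theta\in(0,1)$ of $b+\theta b/(1-b)=\nu$. The time derivative of $\Sigma_{yy}/c^2$ is $1/c$. Since $\dd y=\dd b+\dd c$, integration gives
\[
\Sigma_{yy}=\Big(\frac bh\Big)^2\int_b^{b_\theta}\Big(\frac{1-x}{x}\Big)^2\dd x+c-\frac{c^2}{\nu-b_\theta}.
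\]
The last two terms have a sum in $[0,c]$. As $\theta\to0$, we have $b_\theta\to1$ because $\nu\ge1$. At the time when $b=b_0$, we also have $c\to0$ and $p\to1$. By \eqref{eq:Vint}, $\Sigma_{bb}\to V_*(b_0)$. Choosing first $\theta$ small, then $k$ large, and finally $D$ large proves the theorem.

\end{document}
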